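\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hq}{\mathbb{H}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\SIM}{\mathbf{SIM}}
\newcommand{\GL}{\mathbf{GL}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Lyap}{\mathcal{L}}
\newcommand{\E}{\bar{E}}
\newcommand{\RE}{R_{\bar{E}}}
\newcommand{\VE}{V_{\bar{E}}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\ddt}{\frac{\td}{\td t}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Linear Proof of Almost-Global Convergence for the\\
Synchronous Inertial Navigation Observer\\ under Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

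\begin{document}
\maketitle

\begin{abstract}
The synchronous observer of van Goor, Hamel and Mahony recovers a vehicle's attitude, velocity and position from inertial measurements and satellite position measurements, with optional velocity and magnetometer aiding.
Their main theorem states that, for bounded inputs and trajectories and under persistent excitation, the observer error is almost-globally asymptotically and locally exponentially stable.
This paper gives a short, self-contained proof under the same hypotheses.
We show that the attitude error, including its coupling to the translation error, is exactly the rotation defined by an unnormalised quaternion that solves a \emph{linear} differential equation.
The vector part of this quaternion decays, and the limit of its real part is a nonzero linear functional of the initial value.
Convergence therefore fails precisely on a hyperplane.
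This replaces the sensor-by-sensor Lyapunov estimates, Barbalat's lemma, the imported attitude convergence theorem and the two local expansions in the original proof.
It also identifies the exceptional set when the initial translation error is nonzero, a case that the original argument for almost-global convergence sets aside.
\end{abstract}

\section{Introduction}

An Inertial Navigation System (INS) propagates estimates of attitude, velocity and position using a gyroscope and an accelerometer, and corrects their drift using aiding sensors such as a Global Navigation Satellite System (GNSS) receiver or a magnetometer.
The topology of the rotation group obstructs global convergence of continuous observers on that group, so the natural goal is convergence from almost every initial estimate.

Mahony \textit{et al.}~\cite{MHP} reached this goal for attitude alone, and Trumpf \textit{et al.}~\cite{Trumpf} treated time-varying reference directions.
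Barrau and Bonnabel~\cite{BB} posed the full INS problem on the group $\SE_2(3)$ and obtained local guarantees.
Van Goor \textit{et al.}~\cite{GHM} then introduced the synchronous INS observer, whose almost-global stability theorem \cite[Theorem~6.1]{GHM} is our subject.
Berkane~\cite{Tutorial} gives a tutorial account of a reduced form of this observer.
Saha \textit{et al.}~\cite{Saha} extend the design to landmark-inertial mapping with intermittent GNSS, following the same Lyapunov strategy.

The error system is a time-varying cascade in which an exponentially decaying translation error drives the attitude error.
The delicate step is to show that this input cannot steer a set of positive measure towards the half-turns, that is, the rotations through the angle $\pi$.
Both \cite{GHM} and \cite{Saha} set the translation error to zero at this step, which needs justification because doing so changes the exceptional set (Remark~\ref{rem:tilt}).
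General tools for almost-global cascades include the input-to-state stability theory of Angeli~\cite{Angeli} and the criteria of Welde \textit{et al.}~\cite{Welde}, both formulated for time-invariant systems.
For a related cascade on the 2-sphere with a constant reference direction, Bouazza \textit{et al.}~\cite{Bouazza} combine Barbalat's lemma with an estimate on pairs of trajectories.
They fix the initial translation error and conclude by Fubini's theorem, as we do.

The closest precedent for our method is the work of Berkane and Tayebi \cite[Theorem~1]{BT}.
They showed that, with constant weights and exact measurements, the Rodrigues vector of the complementary filter's error obeys a linear equation.
Our quaternion is a homogeneous version of that vector.
It remains defined at the half-turns, and its equation remains linear when the translation error is present.
The underlying ideas are classical.
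A vector observation is a linear constraint on the attitude quaternion~\cite{Choukroun}, Davenport's $q$-method writes the least-squares attitude cost as a quadratic form (see~\cite{Shuster}), and the gradient flow of a Rayleigh quotient is a normalised linear flow~\cite{HM}.
Our treatment of the decaying coupling is an elementary case of asymptotic integration in the style of Levinson~\cite{Levinson}.

In this paper, we use these ideas to make two contributions.
\begin{enumerate}
\item We prove all four items of \cite[Theorem~6.1]{GHM}, for the same gains and under the same boundedness and excitation hypotheses.
The word ``equilibria'' in that theorem is understood as in its original proof (Remark~\ref{rem:equilibria}).
Only quaternion algebra, basic theory of differential equations and Fubini's theorem are assumed.
Table~\ref{tab:comparison} compares the two arguments.
\item Under these hypotheses we show that, for \emph{every} initial translation error, the initial attitude errors that fail to converge form a rotated copy of the set of half-turns, and that all others converge exponentially.
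\end{enumerate}

\begin{table}[htb]
\centering
\caption{Ingredients of the attitude analysis. Here $r$ and $z$ are the real and vector parts of a solution of the linear equation \eqref{eq:lift}.}
\label{tab:comparison}
\smallskip
\begin{tabular}{|p{0.2\textwidth}|p{0.43\textwidth}|p{0.26\textwidth}|}
\hline
Step & Proof in \cite{GHM} & This paper \\ \hline
Limiting behaviour & Four Lyapunov lemmas, a theorem combining them, Barbalat's lemma and \cite[Theorem~4.3]{Trumpf} & $z$ decays and $r$ converges \\ \hline
Local stability & Linearisation and \cite[Theorem~1]{MN} & The same two estimates \\ \hline
Exceptional set & Argued for zero translation error & Kernel of a linear functional \\ \hline
Instability & Second-order expansion at the half-turns & Density of the basin \\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} recalls the observer.
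Section~\ref{sec:linear} derives the linear form of the error dynamics, from which Section~\ref{sec:analysis} deduces the theorem.
Two standard facts of linear systems theory, which \cite{GHM} also uses, are given short proofs in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Matrix Algebra}

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean (Frobenius) inner product and norm, and $\|\cdot\|$ for the operator norm.
Symmetric matrices are ordered as quadratic forms.
For $u\in\R^3$, the matrix $u^\times$ is defined by $u^\times u'=u\times u'$.
A finite family of signals $\mu_s(t)\in\R^3$ is \emph{directionally persistently exciting} if, for some $\delta,T>0$,
\begin{equation}\label{eq:pe}
\int_t^{t+T}\sum_s(\mu_s^\times)^\top\mu_s^\times\,\td\tau>\delta I_3
\qquad\text{for all }t\ge0 .
\end{equation}
\emph{Almost-global asymptotic stability} means Lyapunov stability together with convergence from all initial values outside a null set.

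\subsection{Lie Groups}

The group $\SIM_2(3)$ consists of the $5\times5$ matrices
\[
(R,V,A):=\begin{pmatrix}R&V\\0&A\end{pmatrix},
\qquad R\in\SO(3),\quad V\in\R^{3\times2},\quad A\in\GL(2).
\]
The elements $(R,V):=(R,V,I_2)$ form the normal subgroup $\SE_2(3)$.

\subsection{Quaternions}

A quaternion $x\in\Hq=\R\oplus\R^3$ is written $x=r+z$, with real part $r=\re x$, vector part $z=\im x$ and conjugate $x^*=r-z$.
Vectors multiply by the rule $uu'=-u^\top u'+u\times u'$.
The norm is multiplicative, and $\langle w,x\rangle=\re(w^*x)$.
The formula $\rho(x)u=xux^{-1}$ defines a surjective homomorphism $\rho:\Hq\setminus\{0\}\to\SO(3)$, for which $\rho(x^*)=\rho(x)^\top$ and
\begin{equation}\label{eq:trace}
1+\tr\rho(x)=\frac{4r^2}{|x|^2},
\qquad
|\rho(x)-I_3|^2=\frac{8|z|^2}{|x|^2}.
\end{equation}
Along a curve $x(t)\ne0$, put $\xi=x^{-1}\dot x$.
The derivative of $xux^{-1}$ is $x(\xi u-u\xi)x^{-1}$, and $\xi u-u\xi=2(\im\xi)\times u$.
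Hence, whether or not $|x|$ is constant,
\begin{equation}\label{eq:kinematics}
\ddt\rho(x)=\rho(x)\bigl(2\im(x^{-1}\dot x)\bigr)^\times .
\end{equation}

\section{Problem Description}\label{sec:problem}

The model and the observer are those of \cite{GHM}.
Attitude, velocity and position obey $\dot R=R\Omega^\times$, $\dot v=Ra+g$ and $\dot p=v$, where $\Omega$ and $a$ are the inertial measurements and $g$ is gravity.
With $V=(v\ \ p)$ and $X=(R,V)\in\SE_2(3)$, these equations read
\begin{equation}\label{eq:system}
\dot X=(G+N)X+X(U-N),
\end{equation}
where $W_U=(a\ \ 0)$, $W_G=(g\ \ 0)$ and
\[
U=\begin{pmatrix}\Omega^\times&W_U\\0&0\end{pmatrix},\quad
G=\begin{pmatrix}0&W_G\\0&0\end{pmatrix},\quad
N=\begin{pmatrix}0&0\\0&S_N\end{pmatrix},\quad
S_N=\begin{pmatrix}0&-1\\0&0\end{pmatrix}.
\]
The aiding measurements are $y_p=VC_p$, $y_v=VC_v$ and $y_m=R^\top\mathring y_m$.
Here $C_p=(0\ \ 1)^\top$, $C_v=(1\ \ 0)^\top$, and $\mathring y_m$ is the known direction of the magnetic field.

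The observer carries an estimate $\hat X=(\hat R,\hat V)\in\SE_2(3)$ and an auxiliary state $Z=(R_Z,V_Z,A)\in\SIM_2(3)$, which evolve by
\begin{equation}\label{eq:observer}
\dot{\hat X}=(G+N+Z\Delta Z^{-1})\hat X+\hat X(U-N),
\qquad
\dot Z=(G+N)Z-Z\Gamma .
\end{equation}
Its gains are $k_p,k_c>0$, $k_v,k_d,k_m\ge0$ and a symmetric positive definite $K_q\in\R^{2\times2}$.
Set $D=\diag(k_v,k_p)$, $F=D+\diag(k_d,k_c)$ and
\[
Y=R_Z^\top(V-V_ZA^{-1}),\qquad \hat Y=R_Z^\top(\hat V-V_ZA^{-1}),
\]
and define
\begin{align*}
\mu_p&=\sqrt{k_c}\,YC_p,&
\mu_v&=\sqrt{k_d}\,YC_v,&
\mu_m&=\sqrt{k_m}\,R_Z^\top\mathring y_m,\\
\hat\mu_p&=\sqrt{k_c}\,\hat YC_p,&
\hat\mu_v&=\sqrt{k_d}\,\hat YC_v,&
\hat\mu_m&=\sqrt{k_m}\,R_Z^\top\hat Ry_m .
\end{align*}
Sums over $s$ run through $\{p,v,m\}$.
Collected into matrices, the correction terms of \cite[Theorem~6.1]{GHM} are
\begin{equation}\label{eq:corrections}
\begin{aligned}
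\Delta&=\begin{pmatrix}\Omega_\Delta^\times&(Y-\hat Y)FA^{-\top}\\0&0\end{pmatrix},
&\qquad \Omega_\Delta&=4\sum_s\hat\mu_s\times\mu_s,\\
\Gamma&=\begin{pmatrix}0&-YFA^{-\top}\\0&S_\Gamma\end{pmatrix},
& S_\Gamma&=\tfrac12A^\top K_qA-\tfrac12A^{-1}DA^{-\top}.
\end{aligned}
\end{equation}
The problem is to determine the behaviour of the error
\[
\E=(\RE,\VE):=Z^{-1}X\hat X^{-1}Z\in\SE_2(3).
\]
Throughout, the true trajectory and $Z(0)$ are arbitrary but fixed.
Since $\Gamma$ does not involve $\hat X$, this fixes $Z$ and the $\mu_s$ as functions of time.
Choosing the estimate at an initial time $t_0\ge0$ is then equivalent, through a diffeomorphism, to choosing $\E(t_0)$.

\section{Linear Interpretation}\label{sec:linear}

\subsection{Cascade Form}

The first lemma is the error computation of \cite{GHM}, carried out for all sensors at once.

\begin{lemma}\label{lem:cascade}
Define
\begin{gather*}
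H=S_\Gamma+A^{-1}FA^{-\top}=\tfrac12A^\top K_qA+A^{-1}(F-\tfrac12D)A^{-\top},\\
d_p=\sqrt{k_c}\,\VE A^{-1}C_p,\qquad d_v=\sqrt{k_d}\,\VE A^{-1}C_v,\qquad d_m=0,
\end{gather*}
and let $P=AA^\top$.
Then $R_Z$ is constant, and
\begin{align}
\dot P&=S_NP+PS_N^\top+D-PK_qP,\label{eq:P}\\
\dot V_Z&=-V_ZH+W_GA+VFA^{-\top},\label{eq:VZ}\\
\dot V_{\E}&=-\VE H,\label{eq:VE}\\
\dot R_{\E}&=-4\RE\sum_s\Bigl(\bigl(\RE^\top(\mu_s-d_s)\bigr)\times\mu_s\Bigr)^\times.\label{eq:RE}
\end{align}
\end{lemma}

\begin{proof}
The blocks of the equation for $Z$ are
\[
\dot R_Z=0,\qquad
\dot V_Z=W_GA+R_ZYFA^{-\top}-V_ZS_\Gamma,\qquad
\dot A=S_NA-AS_\Gamma .
\]
Substituting for $S_\Gamma$ and $Y$ gives \eqref{eq:P} and \eqref{eq:VZ}.

Let $J=Z^{-1}X=(R_Z^\top R,Y,A^{-1})$ and $\hat J=Z^{-1}\hat X=(R_Z^\top\hat R,\hat Y,A^{-1})$.
The blocks of the identity $J=\E\hat J$ are $R_Z^\top R=\RE R_Z^\top\hat R$ and $Y=\RE\hat Y+\VE A^{-1}$.
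In particular, $\RE\hat\mu_s=\mu_s-d_s$ for each $s$.
By \eqref{eq:system} and \eqref{eq:observer},
\[
\dot J=\Gamma J+J(U-N),\qquad
\dot{\hat J}=(\Gamma+\Delta)\hat J+\hat J(U-N),
\]
so $\dot{\E}=\Gamma\E-\E(\Gamma+\Delta)$.
The upper left block is $\dot R_{\E}=-\RE\Omega_\Delta^\times$, which is \eqref{eq:RE}.
The upper right block is $\dot V_{\E}=-(Y-\RE\hat Y)FA^{-\top}-\VE S_\Gamma=-\VE H$.
\end{proof}

\subsection{Quaternion Lift}

By \eqref{eq:VE}, the signals $d_s(t)$ are determined by $\VE(t_0)$ and do not depend on $\RE(t_0)$.
They can therefore be treated as coefficients in \eqref{eq:RE}.
The next lemma is the central step of the paper.

\begin{lemma}\label{lem:lift}
Fix $t_0$ and $\VE(t_0)$.
Define a matrix $M(t)\ge0$ and a real-linear map $B(t):\Hq\to\Hq$ by
\[
M=4\sum_s(\mu_s^\times)^\top\mu_s^\times,
\qquad
Bx=2\sum_sd_s\,x\,\mu_s .
\]
If $x=r+z$ solves the linear equation
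\begin{equation}\label{eq:lift}
\dot x=-M(t)z+B(t)x
\end{equation}
with $x(t_0)\neq0$ and $\rho(x(t_0))=\RE(t_0)$, then $\rho(x(t))=\RE(t)$ for $t\ge t_0$.
\end{lemma}

\begin{proof}
By linearity, $x$ never vanishes.
For any vector $\mu$,
\[
-|\mu|^2x-\mu x\mu=(x\mu-\mu x)\mu=2(z\times\mu)\times\mu=-2(\mu^\times)^\top\mu^\times z .
\]
Thus \eqref{eq:lift} can be written as $\dot x=-2\sum_s\bigl(|\mu_s|^2x+(\mu_s-d_s)\,x\,\mu_s\bigr)$.
Multiplying on the left by $x^{-1}$ and taking vector parts gives
\[
2\im(x^{-1}\dot x)=-4\sum_s\bigl(\rho(x)^\top(\mu_s-d_s)\bigr)\times\mu_s .
\]
By \eqref{eq:kinematics}, $\rho(x)$ solves \eqref{eq:RE}, and the claim follows by uniqueness.
\end{proof}

\section{Observer Analysis}\label{sec:analysis}

The following is \cite[Theorem~6.1]{GHM}, with the description \eqref{eq:basin} of the basin of attraction added.
Uniform continuity of $X$, which is assumed there, follows from the other hypotheses.

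\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:system} and the observer \eqref{eq:observer}--\eqref{eq:corrections}, with $k_p,k_c>0$, $K_q>0$ and $k_v,k_d,k_m\ge0$.
Assume that $U$ and $X$ are bounded and that $\mu_p,\mu_v,\mu_m$ satisfy \eqref{eq:pe}.
Then the following hold.
\begin{enumerate}
\item Solutions exist for all forward time, and $\Delta$ and $\Gamma$ are bounded and uniformly continuous.
\item There is $\lambda>0$ such that every solution satisfies $|\VE(t)|\le e^{-\lambda(t-t_0)}|\VE(t_0)|$ for $t\ge t_0$.
\item The point $(\RE,\VE)=(I_3,0)$ is almost-globally asymptotically stable, and it is locally exponentially stable uniformly in $t_0$.
The stable and unstable equilibrium sets are
\[
\calE_s=\{I_5\},\qquad
\calE_u=\{(\RE,0)\mid\tr\RE=-1\}.
\]
That is, both sets are invariant, every solution approaches one of them, and solutions converging to $I_5$ start arbitrarily near each point of $\calE_u$.
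Moreover, for each $t_0$ and $\VE(t_0)$ there is $Q\in\SO(3)$ such that
\begin{equation}\label{eq:basin}
\E(t)\to I_5\quad\Longleftrightarrow\quad\tr\bigl(Q^\top\RE(t_0)\bigr)\ne-1,
\end{equation}
and in that case the convergence is exponential.
\item If $|\E-I_5|\to0$, then $|X-\hat X|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of items 1 and 2:}
Work on the maximal interval of existence.
By \eqref{eq:P} and Lemma~\ref{lem:riccati}, $A$ and $A^{-1}$ are bounded.
Hence there is $\lambda>0$ with
\begin{equation}\label{eq:lambda}
H\ge\tfrac12A^\top K_qA\ge\lambda I_2 .
\end{equation}
Now \eqref{eq:VE} gives $\ddt|\VE|^2\le-2\lambda|\VE|^2$, which is item~2.
Equation \eqref{eq:VZ} is the same linear equation with a bounded input, so $V_Z$ is bounded.
Therefore $Z$, $\E$ and $\hat X=Z\E^{-1}Z^{-1}X$ remain in compact subsets of their groups, and the solution exists for all forward time.

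The terms $\Delta$ and $\Gamma$ are polynomials in the entries of the bounded matrices $X,\hat X,Z,Z^{-1}$, so they are bounded.
By \eqref{eq:system} and \eqref{eq:observer}, these four matrices then have bounded derivatives.
Hence $\Delta$ and $\Gamma$ are Lipschitz in time.

\medskip\noindent
\textbf{Proof of item 3:}
Fix $t_0$ and $\VE(t_0)$, and let $\epsilon=|\VE(t_0)|$.
The constants $c_1,c_2,c_3,\gamma$ below depend neither on $t_0$ nor on $\E(t_0)$.
Since $A^{-1}$ and the $\mu_s$ are bounded, item~2 gives
\[
\|B(t)\|\le2\sum_s|d_s||\mu_s|\le c_1\epsilon\,e^{-\lambda(t-t_0)}.
\]
Put $\beta(t)=\int_t^\infty\|B\|\,\td\tau$ and $\eta(t)=\beta(t)e^{\beta(t)}$.
Then $\beta(t_0)\le c_1\epsilon/\lambda$ and $\eta(t)\to0$.

\emph{Two estimates.}
Let $x=r+z$ be any solution of \eqref{eq:lift}.
As $M\ge0$, we have $\ddt|x|^2\le2\|B\||x|^2$, so $|x(\tau)|\le e^{\beta(t)}|x(t)|$ for $\tau\ge t\ge t_0$.
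Thus $\dot r=\re(Bx)$ is integrable, $r$ has a limit $r_\infty$, and
\begin{equation}\label{eq:real}
|r(\tau)-r(t)|\le\eta(t)|x(t)|\qquad\text{for }\tau\ge t\ge t_0 .
\end{equation}
The vector part obeys $\dot z=-Mz+\im(Bx)$.
By \eqref{eq:pe} and Lemma~\ref{lem:pe}, the transition matrix of $-M$ from time $\tau$ to a later time $t$ has norm at most $c_2e^{-\gamma(t-\tau)}$, where we may take $0<\gamma<\lambda$.
Variation of constants gives
\begin{equation}\label{eq:vector}
|z(t)|\le c_2e^{-\gamma(t-t_0)}\Bigl(|z(t_0)|+\frac{c_1\epsilon}{\lambda-\gamma}\,e^{\beta(t_0)}|x(t_0)|\Bigr).
\end{equation}

\emph{Limiting behaviour.}
Choose $x$ with $\rho(x)=\RE$, as in Lemma~\ref{lem:lift}.
If $r_\infty\ne0$, then $|x|$ is bounded away from zero, and $\RE\to I_3$ exponentially by \eqref{eq:trace} and \eqref{eq:vector}.
If $r_\infty=0$, then letting $\tau\to\infty$ in \eqref{eq:real} gives $|r(t)|\le\eta(t)|x(t)|$, and $\tr\RE\to-1$ by \eqref{eq:trace}.
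With item~2, $\E$ converges exponentially to $I_5$ in the first case and approaches $\calE_u$ in the second.

Because \eqref{eq:lift} is linear, $r_\infty=\re(w^*x(t_0))$ for some $w\in\Hq$ independent of $x(t_0)$.
To see that $w\ne0$, take $t_1\ge t_0$ with $\eta(t_1)<1$ and consider the solution with $x(t_1)=1$.
It extends back to $t_0$, and it has $r_\infty\ge1-\eta(t_1)>0$ by \eqref{eq:real}.
Set $Q=\rho(w)$.
Applying \eqref{eq:trace} to $\rho(w^*x(t_0))=Q^\top\RE(t_0)$ proves \eqref{eq:basin}.

\emph{Local exponential stability.}
Scale $x$ so that $|x(t_0)|=1$.
Then $\epsilon$ and $|z(t_0)|$ are both at most $|\E(t_0)-I_5|$.
When this quantity is below a threshold independent of $t_0$, we have $|r(t_0)|\ge\frac12$ and $\beta(t_0)\le\eta(t_0)\le\frac14$.
By \eqref{eq:real}, $|x(t)|\ge|r(t)|\ge\frac14$ for all $t\ge t_0$.
So \eqref{eq:trace}, \eqref{eq:vector} and item~2 give
\[
|\E(t)-I_5|\le c_3e^{-\gamma(t-t_0)}|\E(t_0)-I_5| .
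\]

\emph{Exceptional and equilibrium sets.}
By the last paragraph and continuous dependence on initial values, the basin of $I_5$ at time $t_0$ is open, so its complement is measurable.
By \eqref{eq:basin}, the slice of this complement at each value of $\VE(t_0)$ is a left translate of the half-turns, which form a surface in the three-dimensional group $\SO(3)$.
Fubini's theorem shows that the complement is null, proving almost-global asymptotic stability.
In particular the basin is dense, which gives the instability of $\calE_u$.
Finally, if $\VE(t_0)=0$, then $\VE\equiv0$ and \eqref{eq:lift} becomes $\dot r=0$, $\dot z=-Mz$.
This preserves each of the conditions $z=0$ and $r=0$, so $\calE_s$ and $\calE_u$ are invariant.

\medskip\noindent
\textbf{Proof of item 4:}
We have $X-\hat X=Z(\E-I_5)Z^{-1}\hat X$, and $Z$, $Z^{-1}$ and $\hat X$ are bounded.
\end{proof}

\begin{remark}\label{rem:equilibria}
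The condition $\VE=0$ is missing from the displayed definition of $\calE_u$ in \cite{GHM}, but it is used in the proof there and is forced by item~2.
Every rest point lies in $\calE_s\cup\calE_u$, by item~3.
Points of $\calE_u$ need not be at rest, however, because the axis of a half-turn follows $\dot z=-Mz$.
The equilibria of \cite[Theorem~5.4]{GHM} are instead defined by $\dot\Lyap\equiv0$, where $\Lyap=\tr(I_3-\RE)+|\VE|^2$.

That definition yields exactly the sets above.
Clearly $\Lyap$ is constant on each of them.
For the converse, put $u_s=(I_3-\RE^2)\mu_s$, so that $|u_s|^2=2\mu_s^\top u_s$.
From \eqref{eq:RE} and $(u\times u')^\times=u'u^\top-uu'^\top$,
\[
\ddt\tr(I_3-\RE)=-4\sum_s(\mu_s-d_s)^\top u_s=2\sum_s\bigl(|d_s|^2-|u_s-d_s|^2\bigr).
\]
Since $F-\frac12D\ge\diag(k_d,k_c)$, equations \eqref{eq:VE} and \eqref{eq:lambda} give $\ddt|\VE|^2\le-2\lambda|\VE|^2-2\sum_s|d_s|^2$.
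Hence $\dot\Lyap\le-2\lambda|\VE|^2$.
If $\dot\Lyap\equiv0$, then $\VE\equiv0$, and $\tr\RE$ is constant and equal to its limit, which is $3$ or $-1$.
\end{remark}

\begin{remark}\label{rem:tilt}
The rotation $Q$ equals $I_3$ when $\VE(t_0)=0$, but not in general.
Suppose that, along a given solution of \eqref{eq:VE}, $Q=I_3$ for every choice of initial time.
Then the solutions of \eqref{eq:lift} with $r_\infty=0$ fill the hyperplane $r=0$ at all times.
On that hyperplane $\dot r=2z^\top\sum_sd_s\times\mu_s$, so $\sum_sd_s\times\mu_s\equiv0$.
Whenever $\mu_p(t_0)\ne0$, this is violated by choosing $\VE(t_0)$ so that $d_v=0$ and $d_p\times\mu_p\ne0$ at $t_0$.
When $Q\ne I_3$, the hyperplanes $r_\infty=0$ and $r=0$ differ, so some initial attitude errors of angle less than $\pi$ fail to converge.
The exceptional set therefore cannot be found by setting $\VE\equiv0$.
\end{remark}

\section{Conclusion}

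The error of the synchronous INS observer is described exactly by two linear equations: \eqref{eq:VE} for the translation and, once that is solved, \eqref{eq:lift} for the attitude.
For bounded inputs and trajectories under persistent excitation, the local and almost-global stability claims of \cite{GHM} follow from two elementary estimates on the second equation.
The argument relies on the translation error evolving independently of the attitude error.
Sensor biases, which are not modelled in \cite{GHM}, are not treated here either.

\begin{thebibliography}{99}

\bibitem{Angeli}
D.~Angeli.
An almost global notion of input-to-state stability.
\emph{IEEE Trans. Automatic Control}, 49(6):866--874, 2004.

\bibitem{BB}
A.~Barrau and S.~Bonnabel.
The invariant extended Kalman filter as a stable observer.
\emph{IEEE Trans. Automatic Control}, 62(4):1797--1812, 2017.

\bibitem{Tutorial}
S.~Berkane.
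Aided inertial navigation systems: A tutorial using modern Lie group methods.
arXiv:2603.07143, 2026.

\bibitem{BT}
S.~Berkane and A.~Tayebi.
On the design of attitude observers on the special orthogonal group $SO(3)$.
arXiv:1606.06208, 2016.

\bibitem{Bouazza}
T.~Bouazza, S.~Berkane, and T.~Hamel.
A geometric observer for visual-inertial odometry using optical-flow constraints.
arXiv:2611.20098, 2026.

\bibitem{Choukroun}
D.~Choukroun, I.~Y. Bar-Itzhack, and Y.~Oshman.
Novel quaternion Kalman filter.
\emph{IEEE Trans. Aerospace and Electronic Systems}, 42(1):174--190, 2006.

\bibitem{HM}
U.~Helmke and J.~B. Moore.
\emph{Optimization and Dynamical Systems}.
Springer, 1994.

\bibitem{Levinson}
N.~Levinson.
The asymptotic nature of solutions of linear systems of differential equations.
\emph{Duke Mathematical Journal}, 15:111--126, 1948.

\bibitem{MHP}
R.~Mahony, T.~Hamel, and J.-M. Pflimlin.
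Nonlinear complementary filters on the special orthogonal group.
\emph{IEEE Trans. Automatic Control}, 53(5):1203--1218, 2008.

\bibitem{MN}
A.~P. Morgan and K.~S. Narendra.
On the uniform asymptotic stability of certain linear nonautonomous differential equations.
\emph{SIAM J. Control and Optimization}, 15(1):5--24, 1977.

\bibitem{Saha}
A.~Saha, P.~van Goor, and R.~Banavar.
Synchronous observer design for landmark-inertial SLAM with intermittent GNSS measurements.
arXiv:2604.05156, 2026.

\bibitem{Shuster}
M.~D. Shuster and S.~D. Oh.
Three-axis attitude determination from vector observations.
\emph{J. Guidance and Control}, 4(1):70--77, 1981.

\bibitem{Trumpf}
J.~Trumpf, R.~Mahony, T.~Hamel, and C.~Lageman.
Analysis of non-linear attitude observers for time-varying reference measurements.
\emph{IEEE Trans. Automatic Control}, 57(11):2789--2800, 2012.

\bibitem{GHM}
P.~van Goor, T.~Hamel, and R.~Mahony.
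Synchronous observer design for inertial navigation systems with almost-global convergence.
\emph{Automatica}, 177:112328, 2025. arXiv:2311.02234.

\bibitem{Welde}
J.~Welde, M.~D. Kvalheim, and V.~Kumar.
A compositional approach to certifying the almost global asymptotic stability of cascade systems.
arXiv:2303.15535, 2023.

\end{thebibliography}

\appendix
\section{Lemmas and Proofs}

Neither lemma below is new.
The first is a special case of the classical bounds for Riccati equations, and the second goes back to Morgan and Narendra~\cite{MN}.
Direct proofs are included to keep the paper self-contained.

\begin{lemma}\label{lem:riccati}
Let $k_p>0$, $k_v\ge0$ and $K_q>0$.
If $P$ is a positive definite solution of \eqref{eq:P} on $[0,t_1)$, where $t_1\le\infty$, then $P$ and $P^{-1}$ are bounded.
\end{lemma}

\begin{proof}
Let $\kappa>0$ be the least eigenvalue of $K_q$.
Then $\ddt\tr P\le\tr P+\tr D-\frac\kappa2(\tr P)^2$, which is negative for large $\tr P$.
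So $P$ is bounded.

The inverse $\Sigma=P^{-1}$ satisfies
\[
\dot\Sigma=\begin{pmatrix}0&\Sigma_{11}\\\Sigma_{11}&2\Sigma_{12}\end{pmatrix}+K_q-\Sigma D\Sigma .
\]
The linear functional $\phi(S)=S_{11}-S_{12}+S_{22}$ obeys $\phi(S)\ge\frac12\tr S$ whenever $S\ge0$.
In particular, $\phi(\Sigma D\Sigma)\ge\frac{k_p}2(\Sigma_{12}^2+\Sigma_{22}^2)$.
Hence
\[
\ddt\phi(\Sigma)+\phi(\Sigma)
\le\phi(K_q)+\Sigma_{12}+\Sigma_{22}-\frac{k_p}2(\Sigma_{12}^2+\Sigma_{22}^2)
\le\phi(K_q)+\frac1{k_p}.
\]
Thus $\phi(\Sigma)$ is bounded above, and so is $\tr\Sigma$.
\end{proof}

\begin{lemma}\label{lem:pe}
Let $M(t)$ be continuous and symmetric.
Suppose there are $b,\delta,T>0$ such that $0\le M(t)\le bI$ and $\int_t^{t+T}M\,\td\tau\ge\delta I$ for all $t\ge0$.
Then there are $c,\gamma>0$ such that every solution of $\dot z=-Mz$ satisfies $|z(t)|\le ce^{-\gamma(t-\tau)}|z(\tau)|$ for $t\ge\tau\ge0$.
\end{lemma}

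\begin{proof}
Fix $t$, let $z_0=z(t)$, and use the seminorm $\|f\|_M=\bigl(\int_t^{t+T}f^\top Mf\,\td\tau\bigr)^{1/2}$.
Since $|\dot z|^2\le b\,z^\top Mz$, the Cauchy--Schwarz inequality gives $|z-z_0|\le\sqrt{bT}\,\|z\|_M$ on $[t,t+T]$.
Therefore
\[
\sqrt\delta\,|z_0|\le\|z_0\|_M\le\|z\|_M+\|z-z_0\|_M\le(1+bT)\|z\|_M,
\]
and so
\[
|z(t+T)|^2=|z_0|^2-2\|z\|_M^2\le\Bigl(1-\frac{2\delta}{(1+bT)^2}\Bigr)|z(t)|^2 .
\]
As $|z|$ is nonincreasing, iterating this inequality proves the claim.
\end{proof}

\end{document}
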